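# One Logarithm per Layer: The Limits of Top-Down Gaussian Variational Autoencoders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variational autoencoders (VAEs) are often said to have no approximation error once their networks are arbitrarily powerful and their output noise is small. This paper determines when that is true of the objective averaged over the data. We allow $L$ top-down Gaussian latent layers of any width, and arbitrary Borel functions in place of networks. For Gaussian outputs with covariance at least $\sigma^2I$, and data whose differential and discretized entropies are finite, there are only two possibilities. If the $L$-fold iterated logarithm of $|X|$ has finite mean, the best error tends to zero with $\sigma$. Otherwise, every such VAE has infinite error. Thus each layer strictly enlarges the set of learnable densities, and some positive, smooth densities on the line cannot be learned at any depth. For Bernoulli outputs on $n$ bits, the best error for the worst data distribution is half the $(L+1)$-fold iterated logarithm of $n$, to within five nats.

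*Keywords:* variational autoencoders, approximation error, depth hierarchy, heavy tails

## 1 Introduction

"Approximation error" is the part of a model's error that would remain with unlimited data and a perfect optimizer. For a VAE [1, 2], we can also give the encoder and decoder unlimited capacity. Any error that survives is then due to the form of the distributions themselves.

Doersch's tutorial [3] argues that no error survives in one dimension as the output noise $\sigma$ tends to zero. Its hypotheses are that the data density is positive and smooth, with bounded derivatives. It leaves open how large the error is in other settings. Dai and Wipf [4] extend the argument to densities in any dimension. Both arguments take the limit at one datapoint at a time. Training, however, optimizes an *average* over datapoints.

Why should averaging matter? A Gaussian encoder puts some probability on every region of latent space. If one region decodes to a very distant datapoint, then every ordinary datapoint occasionally lands there and pays a huge reconstruction cost. The region must therefore be hard to reach, and the distant datapoint must pay to reach it. We will compute this price, with three consequences.

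- **The zero-error claim fails for the averaged objective under the tutorial's hypotheses.** For a one-layer VAE with output covariance $\sigma^2I$ and any data density $p$, the best error vanishes exactly when $E\log(1+|X|)$ and $E\log^+p(X)$ are finite. Otherwise it is infinite (Corollary 5).
- **Depth helps where width cannot.** For finite-entropy data and Gaussian outputs with a variance floor, each top-down layer adds exactly one logarithm to the moment condition (Theorem 3).
- **The same effect determines the worst-case error on binary data.** For one layer and Bernoulli outputs on $n$ bits, that error is $\frac12\log\log n+O(1)$. Each further layer adds a logarithm (Theorem 6).

Earlier negative results are of a different kind. Lafon, Naveau and Fablet [5] and Tam and Dunson [6] show that Lipschitz networks turn Gaussian noise into light-tailed samples. That obstruction disappears for unrestricted decoders, which can generate our counterexamples exactly. Shekhovtsov, Schlesinger and Flach [7] characterize VAEs whose bound is exactly tight, but this does not rule out errors tending to zero. Child [8] discusses universality of deep VAEs and remarks that Gaussian conditionals restrict it. For Bernoulli outputs, Sicks, Korn and Schwaar [9] give a data-dependent lower bound on the attainable objective.

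Our results concern arbitrary Borel functions, and our constructions use discontinuous ones. We make no claims about network size or gradient descent. The main text explains the results, and the appendices contain the longer proofs.

### 1.1 Preliminaries: Layered Latent Variable Models

Write $\mathcal D$ for KL divergence, $H$ for Shannon entropy, and $\varphi,\Phi$ for the standard normal density and CDF. Let $\gamma$ denote the standard Gaussian in any dimension. Iterated logarithms are defined by
$$\ell_0(t)=t,\qquad \ell_{m+1}(t)=\log(1+\ell_m(t)),\qquad t\ge0.$$
Each $\ell_m$ is increasing, concave, subadditive, and at most the identity.

A **VAE of depth $L$** has latent variables $z=(z_1,\dots,z_L)$, each of any finite dimension, with prior $\gamma$. Its encoder draws them in order:
$$Q(z_l\mid z_{<l},x)=\mathcal N\big(\mu_l(z_{<l},x),\,\Sigma_l(z_{<l},x)\big).$$
The means and positive definite covariances are arbitrary Borel functions. Depth one is the ordinary VAE. Larger depths give the top-down models of [8, 10]. A learned prior that is conditionally Gaussian *in the same order* adds nothing, because standardizing each layer reduces it to $\gamma$.

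We consider two kinds of output, again with Borel parameters.

- **Gaussian output on $\mathbb R^d$:** $P(x|z)=\mathcal N(x\mid f(z),S(z))$, with $S(z)\succeq\sigma^2I$ for some $\sigma>0$. The usual choice is $S=\sigma^2I$.
- **Bernoulli output on $\{0,1\}^n$:** the bits are independent given $z$.

The loss at $x$ is the negative variational bound,
$$\mathcal L(x)=\mathcal D[Q(z|x)\|\gamma]-E_{z\sim Q}\log P(x|z).$$
For data $X\sim p$, the **error** is
$$\mathcal E=E[\mathcal L(X)+\log p(X)]=\mathcal D[p\|P]+E\,\mathcal D[Q(z|X)\|P(z|X)]\in[0,\infty],$$
where $P$ is the generated distribution.

We will repeatedly use the Donsker–Varadhan inequality: for distributions $Q,Q'$ and a function $U\ge0$,
$$E_{Q'}U\le \mathcal D[Q'\|Q]+\log E_Qe^U. \tag{1}$$

## 2 Variational Autoencoders and Distant Datapoints

### 2.1 Setting up the lower bound

Suppose that no value of $z$ reconstructs both $x$ and $x'$ well. How small can their two losses be?

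One encoder can avoid the other by becoming narrow, which costs only the logarithm of its inverse width. It can also move away, which costs the square of the distance. To account for both options, we measure a pair of costs $a,b\ge0$ by
$$G(a,b)=e^{2\min(a,b)}\,(1+|a-b|),$$
with $G=\infty$ if either cost is infinite. Differentiation shows that $G$ is increasing in each argument. From $e^t\ge1+t$ we also get
$$1+a+b\le G(a,b)\le\min\{e^{a+b},\ e^{2a}(1+b),\ e^{2b}(1+a)\}. \tag{2}$$

**Theorem 1.** *Let $Q,Q'$ be two depth-$L$ encoder distributions on the same latent space. Let $F,F'\ge0$ be Borel functions, and let $T\ge0$ satisfy $T\le90\,G(F(z),F'(z))$ for all $z$. Then*
$$\ell_L(T)\le 90\,G\big(\mathcal D[Q\|\gamma]+E_QF,\ \ \mathcal D[Q'\|\gamma]+E_{Q'}F'\big).$$

The constant depends on neither the depth nor the widths. The proof is in Appendix A.

Let's apply this to Gaussian outputs. Put $c(x)=\mathcal L(x)-\frac d2\log(2\pi\sigma^2)$. Then $c(x)=\mathcal D[Q(z|x)\|\gamma]+E_QF_x$, where $F_x=u+r_x$ and
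$$u=\tfrac12\log\det(S/\sigma^2)\ge0,\qquad r_x=\tfrac12(x-f)^\top S^{-1}(x-f).$$
The largest eigenvalue of $S$ is at most $\sigma^2e^{2u}$. Hence
$$|x-x'|^2\le4\sigma^2e^{2u}(r_x+r_{x'})\le4\sigma^2e^{2u}G(r_x,r_{x'})=4\sigma^2G(F_x,F_{x'}).$$
Theorem 1 and Equation 2 now give
$$\ell_L\big(|x-x'|^2/\sigma^2\big)\le90\,e^{2c(x')}\,(1+c(x)). \tag{3}$$
So if the loss is finite at even *one* point $x'$, it must grow at least like a positive multiple of $\ell_L(|x|)$ as $|x|\to\infty$.

### 2.2 Reaching the lower bound

Why should another layer help? The encoder sees $z_1$ before it chooses the distribution of $z_2$. It therefore knows whether the first sample landed in the wrong place. If the sample was right, the next layer can use the prior and pay no KL cost. If it was wrong, the next layer can send a correction.

This idea comes from communication with feedback, beginning with Schalkwijk and Kailath [11]. For a Gaussian channel with an expected energy constraint, repeated corrections give error probabilities that decay like a tower of exponentials. Gallager and Nakiboğlu [12] give such a scheme and a lower bound of the same type. Their channel noise is fixed. Theorem 1 must also handle encoders that choose their own covariances.

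Here is the version we need. Think of $j$ as a default message, and of $w_i+w_k$ as the penalty for confusing $i$ with $k$.

**Lemma 2.** *Consider a countable set of messages with weights $w_i\ge0$ and numbers $\nu_i>0$ satisfying $\sum_i\nu_i\le1$. Fix a default $j$, an integer $m\ge0$, and $\delta\in(0,1]$. There are encoders $Q_i$ with $m$ scalar Gaussian layers, and a Borel decoder $J$, such that*
$$\mathcal D[Q_i\|\gamma]+E_{Q_i}\big[(w_i+w_J)\mathbf 1_{J\ne i}\big]\le\delta+(V_i+V_j)\mathbf 1_{i\ne j},$$
*where*
$$V_i=12\Big(\ell_m(w_i)+1+\log\frac1{\delta\nu_i}\Big).$$

The default message is almost free, and every other penalty is replaced by its $m$-fold logarithm. Appendix B has the proof.

### 2.3 Finding the learnable densities

We can now put the two sides together. Let $\lfloor X\rfloor$ denote coordinatewise rounding down.

**Theorem 3.** *Let $p$ be a density on $\mathbb R^d$ with $E|\log p(X)|<\infty$, and let $L\ge1$. The following are equivalent.*

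*(a) For some $\sigma>0$, some depth-$L$ VAE with Gaussian output has finite error.*

*(b) $H(\lfloor X\rfloor)<\infty$ and $E\,\ell_L(|X|)<\infty$.*

*(c) There are depth-$L$ VAEs with output covariance $\sigma^2I$, diagonal encoder covariances, and $d+L$ latent dimensions in total, whose errors tend to zero as $\sigma\to0$.*

Clearly (c) implies (a). Suppose (a) holds, so that $E\mathcal L(X)<\infty$. Choose $x'$ with finite loss. For all large $|x|$ we have $|x-x'|^2/\sigma^2\ge|x|$, so Equation 3 gives $E\ell_L(|X|)<\infty$.

For the entropy, note that $P$ is a mixture of translates of $\mathcal N(0,\sigma^2I)$. Let $M_k$ be the supremum of its density on $k+[0,1)^d$, for $k\in\mathbb Z^d$. The sum of these suprema is bounded uniformly over translates of one Gaussian, so $M=\sum_kM_k<\infty$. Entropy is at most cross entropy, and $\mathcal L\ge-\log P$. Therefore
$$H(\lfloor X\rfloor)\le E\log(M/M_{\lfloor X\rfloor})\le\log M+E\mathcal L(X)<\infty.$$
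This proves (b).

Appendix C proves that (b) implies (c). It uses inverse CDFs, as in [3, 4], to encode position within a histogram. A separate channel, built from Lemma 2, must name a distant cell before the decoder is allowed to output a point there.

### 2.4 Interpreting the failure

Perhaps the variational bound is loose while the generated distribution is still good? For the ordinary VAE we can rule this out. The argument also covers the importance-weighted loss [13],
$$\mathcal L_K(x)=-E\log\frac1K\sum_{k=1}^K\frac{P(x|z^{(k)})\,\gamma(z^{(k)})}{Q(z^{(k)}|x)},$$
where the $z^{(k)}$ are independent encoder samples. Note that $\mathcal L_1=\mathcal L$.

**Proposition 4.** *Consider a depth-one VAE with output covariance $\sigma^2I$. If $\mathcal L_K(x)<\infty$ for some $x$ and $K$, then $E_\gamma|f(z)|^\alpha<\infty$ for some $\alpha>0$. In that case, $\mathcal D[p\|P]=\infty$ for every $p$ with $E_p\log(1+|X|)=\infty$.*

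*Proof.* Write $Q=Q(\cdot|x)$ and $F=|x-f|^2/(2\sigma^2)$. The logarithm in $\mathcal L_K$ is at most
$$\text{const}-\min_kF(z^{(k)})+\sum_k\big|\log(\gamma/Q)(z^{(k)})\big|.$$
The last sum is integrable, so $E\min_kF(z^{(k)})<\infty$. Markov's inequality gives $Q(F>t)^K\le C/t$.

Let $\Sigma$ be the covariance of $Q$. For $r>1$ close to one, $rI-(r-1)\Sigma^{-1}$ is positive definite, so $\gamma/Q\in L^r(Q)$. Hölder's inequality gives
$$\gamma(F>t)\le C't^{-(1-1/r)/K}.$$
Thus $f(z)$, and hence $P$, has a finite moment of some order $\alpha>0$. The last claim is Equation 1 with $U=\alpha\log(1+|x|)$. ∎

At depth one, this lets us drop the entropy hypothesis of Theorem 3.

**Corollary 5.** *Let $p$ be any density on $\mathbb R^d$, and consider depth-one VAEs with output covariance $\sigma^2I$. If $E\log(1+|X|)$ and $E\log^+p(X)$ are finite, their infimal error tends to zero as $\sigma\to0$. Otherwise, every such VAE has infinite error.*

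*Proof.* Finite error implies finite loss at some point and $\mathcal D[p\|P]<\infty$. Proposition 4 then gives the first condition. The second follows because $P$ has bounded density.

Conversely, assume both conditions, and take the density $\kappa(x)\propto(1+|x|)^{-d-1}$. Since $E|\log\kappa(X)|<\infty$ and $E\log^+(\kappa/p)(X)\le1$, the negative part of $\log p(X)$ is integrable. Cross entropy against the analogous distribution on $\mathbb Z^d$ gives $H(\lfloor X\rfloor)<\infty$. Now apply Theorem 3. ∎

## 3 Bernoulli Variational Autoencoders

Binary data have no tails, but two strings can still be far apart. Confusing them may cost an amount proportional to their length. It turns out that this accounts for the whole worst-case error, up to an additive constant.

**Theorem 6.** *For all $n,L\ge1$,*
$$\tfrac12\ell_{L+1}(n)-3\ \le\ \sup_p\,\inf\,\mathcal E\ \le\ \tfrac12\ell_{L+1}(n)+5.$$
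*The supremum is over distributions on $\{0,1\}^n$, and the infimum is over depth-$L$ VAEs with Bernoulli output and arbitrary widths. The upper bound needs only one latent dimension per layer.*

For the lower bound we replicate a dimension, an operation that [3] mentions as a way to reweight the objective. Let $X$ be one fair bit copied $n$ times.

For every $z$, the reconstruction costs of the two strings sum to at least $n\log4$, since $-\log t-\log(1-t)\ge\log4$. Let $a,b$ be their losses. Theorem 1 with $T=n$, together with Equation 2, gives
$$1+\ell_L(n)\le91\,G(a,b)\le91\,e^{a+b}.$$
Consequently,
$$\mathcal E=\frac{a+b}2-\log2\ge\tfrac12\ell_{L+1}(n)-\tfrac12\log91-\log2\ge\tfrac12\ell_{L+1}(n)-3.$$

For the upper bound, the first layer gives each string an interval whose length is its probability. Assigning separate latent regions to datapoints is a familiar idea [14, 15]. The difficulty is that resending a whole string after a miss would be too expensive. Instead, the later layers send only its rank among the nearby candidates. Appendix D gives the details.

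## 4 Examples

### 4.1 A Gaussian mixture that needs $L+1$ layers

Choose $R_j$ with $\ell_L(R_j)=2^j$, and let
$$p(x)=\sum_{j\ge1}2^{-j}\varphi(x-R_j). \tag{4}$$
This density is positive and smooth, and each derivative is bounded. It therefore meets the hypotheses in the appendix of [3]. A decoder with one latent dimension and $\sigma=1$ even generates it exactly, by mapping an interval of Gaussian mass $2^{-j}$ to $R_j$.

Write $X=R_N+\epsilon$, where $N$ is the mixture index. Then
$$0\le-\log p(X)\le N\log2+\tfrac12\epsilon^2+\tfrac12\log(2\pi),$$
so the differential entropy is finite. Also, $H(\lfloor X\rfloor)\le H(N)+H(\lfloor X\rfloor\mid N)<\infty$. However,
$$E\ell_L(|X|)\ge\tfrac12\sum_j2^{-j}2^j=\infty,$$
whereas
$$E\ell_{L+1}(|X|)\le E|\epsilon|+\sum_j2^{-j}\log(1+2^j)<\infty.$$
By Theorem 3, every depth-$L$ VAE with Gaussian output has infinite error, while the best error at depth $L+1$ tends to zero. If we instead choose $\ell_j(R_j)=2^j$, then $\ell_L(R_j)\ge2^j$ whenever $j\ge L$. In that case no finite depth works.

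Where does the argument of [3] break? Its decoder is chosen so that $f(z)\sim p$. The density in Equation 4 has no finite moment of positive order. By Proposition 4, this decoder has $\mathcal D[Q(z|x)\|P(z|x)]=\infty$ for every $x$, every $\sigma$, and every Gaussian encoder. The pointwise convergence of rescaled densities used in [3] does not imply convergence in KL divergence. Our result does not exclude pointwise convergence with other decoders, which is the type of conclusion stated in [4].

### 4.2 Binary images

For $28\times28$ binary images, $\ell_2(784)<2.1$. By Theorem 6, every distribution on these images has a VAE with one latent dimension and error below $6.1$ nats *per image*. For unrestricted functions, then, the Gaussian encoder is inexpensive at this size.

Its cost is nevertheless unbounded as $n$ grows. Let $\log^*n$ be the least $m$ with $\ell_m(n)\le1$. For $n\ge2$, depth $\log^*n$ gives worst-case error at most $5.5$. Conversely, worst-case error at most $C$ forces $\ell_{L+1}(n)\le2C+6$, and so requires depth $\log^*n-O_C(1)$ at any width.

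## Appendix A. Proof that a Gaussian layer saves at most one logarithm

**Comparing two Gaussians.** Let $Q=\mathcal N(\mu,\Sigma)$ and $Q'=\mathcal N(\mu',\Sigma')$ have divergences $D$ and $D'$ from $\gamma$. We first show that
$$\min\{\mathcal D[Q'\|Q],\ \mathcal D[Q\|Q']\}\le75\,G(D,D'). \tag{5}$$

Put $\psi(t)=t-1-\log t$ and $\chi(t)=(\sqrt t-1)^2$. Then $\psi(t)=\chi(t)+2\psi(\sqrt t)\ge\chi(t)$. For $s,t>0$ we claim that
$$\psi(t/s)\le5\chi(t/s)+\psi(s)+\psi(t). \tag{6}$$
Let $r=t/s$. If $r\ge1/4$, the inequality $\psi(y)\le(y-1)^2/y$ at $y=\sqrt r$ gives $\psi(r)\le5\chi(r)$. If $r<1/4$, use $\log s\le\psi(s)+1$ and $-\log t\le\psi(t)+1$. These give $\psi(r)\le\psi(s)+\psi(t)+1+r$, and $1+r\le5/4\le5\chi(r)$. This proves Equation 6.

Let $(s_i,e_i)$ and $(t_j,e'_j)$ be orthonormal eigensystems of $\Sigma$ and $\Sigma'$. Define
$$\lambda=\min(1,\min_is_i),\qquad B=|\mu|^2+\sum_i\chi(s_i),$$
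and define $\lambda',B'$ likewise. By symmetry, assume $\lambda\ge\lambda'$. The Gaussian KL formula reads
$$2\mathcal D[Q'\|Q]=\sum_{i,j}\langle e_i,e'_j\rangle^2\,\psi(t_j/s_i)+(\mu-\mu')^\top\Sigma^{-1}(\mu-\mu').$$
The coefficients $\langle e_i,e'_j\rangle^2$ form a doubly stochastic matrix. Moreover, $\chi(t_j/s_i)\le2(\chi(s_i)+\chi(t_j))/\lambda$ and $2D=|\mu|^2+\sum_i\psi(s_i)$. Equation 6 therefore gives
$$\mathcal D[Q'\|Q]\le D+D'+5(B+B')/\lambda. \tag{7}$$

Since $\chi(t)-\log t\le\psi(t)+2$, we have $B+\log(1/\lambda)\le2D+2$, and the same holds with primes. Put $v=\log(1/\lambda)\le\log(1/\lambda')$. Then
$$0\le B\le2D+2-v,\qquad 0\le B'\le2D'+2-v.$$
In particular, $y=2\min(D,D')+2-v$ is nonnegative, and
$$(B+B')/\lambda\le2e^2\,e^{2\min(D,D')}\,e^{-y}\big(|D-D'|+y\big)\le2e^2G(D,D').$$
Substitute this into Equation 7. Since $D+D'\le G(D,D')$ and $1+10e^2<75$, Equation 5 follows.

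**One layer.** Let $a=D+E_QF$ and $b=D'+E_{Q'}F'$. We may assume that both are finite, and we write $g=G(a,b)$. By Equation 5, monotonicity of $G$, and symmetry, we may also assume $\mathcal D[Q'\|Q]\le75g$.

The hypothesis of Theorem 1 and Equation 2 give, at every $z$,
$$1+T\le91\,G(F,F')\le91\,e^{2F'}(1+F).$$
Take logarithms, average under $Q'$, and apply Equation 1 to $\log(1+F)$. Since $g\ge1+a+b$, we obtain
$$\ell_1(T)\le\log91+2b+75g+\log(1+a)\le90g.$$

**Many layers.** Set $F_L=F$, and define backwards
$$F_{l-1}(z_{<l})=\mathcal D[Q(z_l|z_{<l})\|\gamma]+E_{Q(z_l|z_{<l})}F_l.$$
Define $F'_l$ in the same way. For each fixed $z_{<l}$, both conditional encoders are Gaussian, so the one-layer result applies. By induction, $\ell_m(T)\le90\,G(F_{L-m},F'_{L-m})$ everywhere. The chain rule gives $F_0=\mathcal D[Q\|\gamma]+E_QF$, and likewise for $F'_0$. Taking $m=L$ proves Theorem 1. ∎

## Appendix B. Proof that a scalar layer can save one logarithm

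We prove Lemma 2 by induction on $m$, for all defaults and all $\delta$ at once. For $m=0$, take $J=j$.

Now let $m\ge1$, and put
$$\eta=\delta/2,\qquad b_i=1+\log\frac1{\delta\nu_i},\qquad W_i=12\big(\ell_{m-1}(w_i)+b_i+\log2\big)\ge1.$$
The first layer will produce a guess $J_1$. The remaining layers use the inductive construction with default $J_1$ and tolerance $\eta$. The total cost of message $i$ is then at most $\eta+C_i$, where
$$C_i=\mathcal D[q_i\|\gamma]+E_{q_i}\big[(W_i+W_{J_1})\mathbf 1_{J_1\ne i}\big]$$
and $q_i$ is the first-layer encoder.

For $i\ne j$, choose disjoint open intervals $I_i\subset[0,1]$ of lengths
$$\varepsilon_i=\frac{\eta\nu_i}{W_iW_j}.$$
They fit because the lengths sum to at most $\eta$. Set $J_1=i$ on $I_i$, and $J_1=j$ elsewhere.

For the default, use $q_j=\gamma$. Since $\varphi\le1/2$ and $W_i+W_j\le2W_iW_j$,
$$C_j\le\tfrac12\sum_{i\ne j}(W_i+W_j)\varepsilon_i\le\eta.$$
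So the default costs at most $\delta$ in total.

For $i\ne j$, center $q_i$ at the midpoint of $I_i$, with standard deviation $\varepsilon_i^2$. Its divergence from $\gamma$ is at most $\frac12+2\log(1/\varepsilon_i)$. Chebyshev's inequality gives $q_i(I_i^c)\le4\varepsilon_i^2$. Since $y^2\varphi(y)\le1/2$, the density of $q_i$ outside $I_i$ is at most $2$. The expected penalty is therefore at most
$$4\varepsilon_i^2(W_i+W_j)+2\sum_{k\ne i,j}W_k\varepsilon_k\le8\eta^2+2\eta\le3.$$
As $\log(1/(\eta\nu_i))\le b_i$, it follows that
$$C_i\le4+2\log W_i+2\log W_j+2b_i.$$

Finally, $W_i\le24b_i(1+\ell_{m-1}(w_i))$, so $\log W_i\le\ell_m(w_i)+b_i+3$. Using $b_i,b_j\ge1$,
$$C_i\le2\ell_m(w_i)+2\ell_m(w_j)+4b_i+2b_j+16\le V_i+V_j.$$
This completes the induction. ∎

## Appendix C. Proof that the moment condition gives zero error

Assume $E|\log p(X)|<\infty$ and condition (b) of Theorem 3.

**A histogram.** For dyadic $h\le1$, let $p_h$ be the average of $p$ over the grid cubes of side $h$. Then $\mathcal D[p\|p_1]=H(\lfloor X\rfloor)+E\log p(X)$ is finite.

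Under $p_1$, the ratios $p_h/p_1$ form a martingale converging almost surely to $p/p_1$. Jensen's inequality and Fatou's lemma give $\mathcal D[p_h\|p_1]\to\mathcal D[p\|p_1]$. Hence, as $h\to0$,
$$\mathcal D[p\|p_h]=\mathcal D[p\|p_1]-\mathcal D[p_h\|p_1]\longrightarrow0. \tag{8}$$

Fix $h$ and $\delta\in(0,1]$. List the open cubes of positive mass as $C_1,C_2,\dots$, with masses $\rho_i$. We may ignore points outside these cubes. For $x\in C_i$, let $t\in(0,1)^d$ be its relative coordinates in the cube, and set
$$g(x)=\Phi^{-1}\Big(\sum_{k<i}\rho_k+\rho_it_1,\ t_2,\dots,t_d\Big),$$
with $\Phi^{-1}$ applied coordinatewise. The map $g$ is injective. Its Jacobian $g'$ is diagonal and positive, and
$$\gamma(g(x))\det g'(x)=p_h(x). \tag{9}$$
Let $f_0$ be the inverse of $g$ on its image, and zero elsewhere.

Put $\tau(x)=\min_k\min(t_k,1-t_k)$ and $\theta(x)=\rho_i\tau(x)$. Because $\Phi$ is 1-Lipschitz, the open ball of radius $\theta(x)$ about $g(x)$ lies in $g(C_i)$. On that ball,
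$$|f_0(y)-x|\le|y-g(x)|/\theta(x). \tag{10}$$
Each coordinate of $\Phi(g(x))$ lies in $[\theta,1-\theta]$. The Gaussian tail bound therefore gives $\frac12|g(x)|^2\le d\log(1/\theta(x))$.

We also have
$$E\log(1/\theta(X))<\infty. \tag{11}$$
Indeed, $\sum_i\rho_i\log(1/\rho_i)\le H(\lfloor X\rfloor)+d\log(1/h)$. For the other factor, $\tau^{-1/2}$ is integrable under $p_h$, so Equation 1 shows that $\log(1/\tau)$ is integrable under $p$.

**A channel for distant cubes.** Let $\sigma\le1$, $R=\lceil1/\sigma\rceil$, and $K_0=[-R,R]^d$. Points in $K_0$ get message $0$. A cube $C_i$ outside $K_0$ gets message $i$, and we write $K_i$ for its closure.

Apply Lemma 2 with $m=L$, default $0$, and
$$\nu_0=\tfrac12,\qquad \nu_i=\tfrac12\rho_i\ \ (i\ne0),\qquad w_i=\sigma^{-2}\max_{x\in K_i}|x|^2.$$
Add to its first layer an independently encoded vector $y\in\mathbb R^d$. The decoder mean $f$ is the Euclidean projection of $f_0(y)$ onto $K_J$.

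Suppose $x$ has message $i$. If $J\ne i$, then $|x-f|^2/(2\sigma^2)\le w_i+w_J$. If $J=i$, projection cannot increase the distance to $x$, and that distance is at most $\operatorname{diam}K_i\le4\sqrt d/\sigma$. Thus, for any Gaussian encoder $q$ of $y$,
$$\mathcal L(x)\le\Lambda(x,q)+\delta+(V_i+V_0)\mathbf 1_{x\notin K_0}, \tag{12}$$
where
$$\Lambda(x,q)=\mathcal D[q\|\gamma]+E_q\min\Big\{\frac{|x-f_0(y)|^2}{2\sigma^2},\ \frac{8d}{\sigma^4}\Big\}+\frac d2\log(2\pi\sigma^2).$$

For $x\notin K_0$ we have $|x|\ge R\ge1/\sigma\ge1$, so $w_0,w_i\le4d|x|^4$. Since $\ell_L(4dt^4)\le\log(4d)+4\ell_L(t)$,
$$V_i+V_0\le C_{d,\delta}\big(1+\ell_L(|x|)+\log(1/\rho_i)\big).$$
This bound is integrable and independent of $\sigma$. By dominated convergence, the mean of the last term in Equation 12 tends to zero.

**Two encoders for position.** Let $\epsilon\sim\mathcal N(0,I_d)$. First consider $y=g(x)+\sigma\theta(x)\epsilon$. Its divergence from $\gamma$ is at most $2d\log(1/\theta)+d\log(1/\sigma)$.

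When $|\epsilon|<1/\sigma$, Equation 10 bounds the reconstruction term by $|\epsilon|^2/2$. The complementary event has probability at most $\sigma^4E|\epsilon|^4$. So this encoder satisfies, uniformly in $\sigma$,
$$\Lambda\le C_d+2d\log(1/\theta(x)). \tag{13}$$

Second, consider $y=g(x)+\sigma g'(x)\epsilon$. Fix $x$ and let $\sigma\to0$. The probability of leaving the ball in Equation 10 is $o(\sigma^4)$. Inside that ball, $(f_0(y)-x)/\sigma$ converges to $\epsilon$, and its norm is at most $|g'(x)\epsilon|/\theta(x)$. The reconstruction term therefore tends to $d/2$. The Gaussian KL formula and Equation 9 give
$$\Lambda\longrightarrow\tfrac12|g(x)|^2+\tfrac d2\log(2\pi)-\log\det g'(x)=-\log p_h(x). \tag{14}$$

At each $x$, use whichever encoder gives the smaller $\Lambda$. This choice is Borel, and both covariances are diagonal. Equations 11 and 13 provide an integrable upper bound, so the reverse Fatou lemma applies. With Equations 12 and 14, it yields
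$$\limsup_{\sigma\to0}\mathcal E\le\mathcal D[p\|p_h]+\delta.$$
By Equation 8, the right side can be made arbitrarily small. The infimal error therefore tends to zero, and choosing near-minimizers proves (c). ∎

## Appendix D. Proof of the upper bound for Bernoulli outputs

List the strings of positive probability as $x_1,\dots,x_N$, with probabilities $p_i$. Divide $[0,1]$ into intervals of lengths $p_i$, with midpoints $c_i$. Put
$$A^2=16\big(8+\ell_L(n^2)\big).$$
The first layer encodes $x_i$ as $u\sim\mathcal N(c_i,p_i^2/A^2)$. Since $c_i+p_i/A\le1$, its divergence from $\gamma$ is at most $\log(A/p_i)$.

Given $u$, rank the strings in increasing order of $t_i(u)=|u-c_i|/p_i$, breaking ties by index. Let $r$ be the rank of the true string.

**The rank is usually one.** The joint density of $(i,u)$ is $A\varphi(At_i(u))$. A string $j$ can precede $i$ only if $t_j\le t_i$. Hence
$$E(r-1)\le\sum_{i\ne j}\int A\varphi\big(A\max(t_i,t_j)\big)\,du=\int_0^\infty A^3k\,\varphi(Ak)\,M(k)\,dk,$$
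where $M(k)$ is the sum, over ordered pairs $i\ne j$, of the length of $\{u:\max(t_i,t_j)<k\}$.

The intervals have disjoint interiors, so $M(k)=0$ for $k\le1/2$. For larger $k$, consider pairs with $p_j\le p_i$. The set in question has length at most $2kp_j$, and it is empty unless $|c_j-c_i|<2kp_i$. For fixed $i$, all such intervals $j$ lie within $(2k+\frac12)p_i$ of $c_i$. Their total length is therefore at most $(4k+1)p_i$.

Summing over $i$ and both orders of each pair gives $M(k)\le4k(4k+1)\le24k^2$. Now use $A\ge4$ and $\int_0^\infty y^3e^{-y^2/4}\,dy=8$ to get
$$E(r-1)\le\frac{24}A\int_{A/2}^\infty y^3\varphi(y)\,dy\le20\,e^{-A^2/16}. \tag{15}$$

**Sending the rank.** Use Lemma 2 on the remaining $L-1$ layers, with ranks as messages. Take default $1$, $\delta=1$, $\nu_r=1/(r(r+1))$, and $w_r=n^2$. For $r\ge2$ we have $\log(2r(r+1))\le3(r-1)$. The cost of sending any rank $r$ is therefore at most
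$$1+60\big(1+\ell_{L-1}(n^2)\big)(r-1). \tag{16}$$

The decoder takes the string of rank $J$ and flips each bit independently with probability $1/(n+1)$. Its reconstruction cost is at most
$$n\log(1+1/n)+(n\log n)\mathbf 1_{J\ne r}\le1+n^2\mathbf 1_{J\ne r}.$$
The last term is covered by the penalty in Lemma 2.

Add the first-layer cost, subtract $H(X)$, and apply Equations 15 and 16. Since $e^{-A^2/16}=e^{-8}/(1+\ell_{L-1}(n^2))$, this gives
$$\mathcal E\le\log A+2+1200e^{-8}.$$
Finally, $\ell_L(n^2)\le2\ell_L(n)$, so $A^2\le128(1+\ell_L(n))$. Therefore
$$\mathcal E\le\tfrac12\ell_{L+1}(n)+\tfrac12\log128+2+1200e^{-8}<\tfrac12\ell_{L+1}(n)+5.\qquad∎$$
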